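# THE ROTATION OF VALUES IN DYNAMIC DISCRETE TIME ZERO-SUM GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the values of discrete-time zero-sum games with a continuous convex-concave cost and compact convex state sets $X\subset\mathbb R^{m_1}$, $Y\subset\mathbb R^{m_2}$. For every such cost, the $n$-step value with prescribed endpoints is the sum of a term linear in $n$, a continuous function of $Q^n$, and a term tending to zero. Here $Q$ is an orthogonal matrix of size at most $m_1+m_2$. For differentiable costs the size can be taken at most $2\min\{m_1,m_2\}$. Both bounds are attained when $X$ and $Y$ have interior points. We also prove that the discounted values, less their leading term, converge for every cost in this class.

## 1. Introduction

Turnpike theory describes optimal behavior over long time intervals in economic dynamics [10] and in games [15, 17]. Zaslavski [17] proved that, for a generic convex-concave cost, approximate equilibria of a discrete-time zero-sum game stay near one stationary pair for almost all of the time. In this paper we ask how the *values* of these games behave when no genericity or strict convexity is assumed.

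Let $X\subset\mathbb R^{m_1}$ and $Y\subset\mathbb R^{m_2}$ be nonempty, compact and convex. As in [17], $\mathfrak M$ is the space of continuous functions $f(x_1,x_2,y_1,y_2)$ on $X\times X\times Y\times Y$ that are convex in $(x_1,x_2)$ and concave in $(y_1,y_2)$, with the uniform metric $\rho$. For $f\in\mathfrak M$, the function $f(x,x,y,y)$ has a saddle point $(x_f,y_f)$. Its saddle value is denoted by $\mu(f)$.

**Definition 1.1.** For $n\ge1$, the *$n$-step value* is
$$V_n^f(x_0,x_n,y_0,y_n)=\min_{x_1,\dots,x_{n-1}\in X}\ \max_{y_1,\dots,y_{n-1}\in Y}\ \sum_{i=0}^{n-1}f(x_i,x_{i+1},y_i,y_{i+1}).\tag{1.1}$$

If $f$ has the turnpike property, then $V_n^f-n\mu(f)$ converges (Proposition 5.2). In general it does not. For $X=Y=[-1,1]$ and $f=x_1y_2+x_2y_1$, the first five values are
$$f,\qquad |x_1+x_2|-|y_1+y_2|,\qquad -f,\qquad |x_1-x_2|-|y_1-y_2|,\qquad f,$$
and the sequence has period four. Which oscillations are possible?

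Our first main result (Theorems 2.1 and 2.2) is that the values always follow a rotation of a Euclidean space of dimension at most $m_1+m_2$. If $X$ and $Y$ have interior points, every orthogonal transformation of $\mathbb R^{m_1+m_2}$ occurs. The rotation mixes the state of one player with the shadow price of the other. We obtain this by determining the compact groups that can be formed by playing games one after another.

**Definition 1.2.** The *product* of $f,g\in\mathfrak M$ is
$$(f*g)(x_1,x_2,y_1,y_2)=\min_{x\in X}\max_{y\in Y}\,[f(x_1,x,y_1,y)+g(x,x_2,y,y_2)].\tag{1.2}$$

This product makes $\mathfrak M$ a semigroup, in which $V_n^f=f^n$ (Proposition 4.2).

The closest earlier results concern one player and finitely many states. They are the cyclicity theorem for max-plus matrices [2], its extension to convex monotone maps by Akian and Gaubert [1], and the theorem of Izhakian, Johnson and Kambites [7] that each maximal subgroup of real tropical matrices is the product of $\mathbb R$ and a finite group. There the oscillation comes from permuting finitely many states. For infinite state sets, compactness gives asymptotic almost periodicity [3, 12], but no bound on the number of frequencies. Without convexity there is no such bound, even on an interval (Remark 8.1). Cyclic optimal *paths* on the von Neumann facet are classical [10]. They need not make the values oscillate: by Theorem 2.1(2), the normalized values of a differentiable convex one-player problem always converge.

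Our second main result concerns discounting.

**Definition 1.3.** For $\lambda\in(0,1)$, the *discounted value* is
$$v_\lambda^f(x_0,y_0)=\min_{\{x_i\}_{i\ge1}\subset X}\ \max_{\{y_i\}_{i\ge1}\subset Y}\ \sum_{i=0}^\infty(1-\lambda)^if(x_i,x_{i+1},y_i,y_{i+1}).\tag{1.3}$$

For one player and any continuous cost on a compact metric space, Davini, Fathi, Iturriaga and Zavidovique [5] proved that the discounted value, less its leading term, converges as $\lambda\to0$. They proved the same for convex Hamilton–Jacobi equations [4]; see [11] for recent work in the convex case. Ziliotto [19] used a zero-sum game to show that convergence can fail for nonconvex Hamiltonians. It is known to hold in the piecewise linear case [8] and for some special nonconvex Hamiltonians [6].

We prove convergence for every $f\in\mathfrak M$ (Theorem 2.3). The proof works in infinite dimensions. It therefore covers arbitrary continuous costs on compact metric spaces, if the players use mixed open-loop strategies (Corollary 2.4). This extends the convergence theorem of [5] to two players. We do not extend the formulas for the limit given there.

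## 2. Main results

For $Q$ in the orthogonal group $O(d)$, let $H(Q)$ be the compact group obtained as the closure of $\{Q^n:n\ge1\}$. The group $O(0)$ is trivial. We call $f$ *differentiable in $y$* if each function $f(x_1,x_2,\cdot,\cdot)$ has a differentiable extension to a neighborhood of $Y\times Y$. Differentiability in $x$ is defined in the same way.

**THEOREM 2.1.** *Let $f\in\mathfrak M$.*

(1) *There exist an integer $d\in[0,m_1+m_2]$, a matrix $Q\in O(d)$ and a continuous injective homomorphism $\Phi:H(Q)\to(\mathfrak M,*)$ such that*
$$\lim_{n\to\infty}\rho\big(V_n^f-n\mu(f),\ \Phi(Q^n)\big)=0.\tag{2.1}$$

(2) *One can take $d\le2m_1$ if $f$ is differentiable in $y$, and $d\le2m_2$ if $f$ is differentiable in $x$.*

Let $d(f)$ be the least $d$ for which such $Q$ and $\Phi$ exist. The sequence $V_n^f-n\mu(f)$ converges exactly when $d(f)=0$.

**THEOREM 2.2.** *Assume that $m_1,m_2\ge1$ and that $X$, $Y$ have nonempty interiors. Put $m=m_1+m_2$.*

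(1) *A compact topological group is isomorphic to a subgroup of $(\mathfrak M,*)$ if and only if it is isomorphic to a closed subgroup of $O(m)$.*

(2) *There is $c>0$ such that for each $Q\in O(m)$ some Lipschitz $f\in\mathfrak M$ satisfies $\mu(f)=0$ and*
$$\rho(V_n^f,V_l^f)=c\|Q^n-Q^l\|,\qquad n,l\ge1.$$
*For a suitable $Q$ this function has $d(f)=m$.*

(3) *There is $f\in\mathfrak M$, affine in $(x_1,x_2)$ and affine in $(y_1,y_2)$, with $d(f)=2\min\{m_1,m_2\}$.*

**THEOREM 2.3.** *For each $f\in\mathfrak M$, the functions $v_\lambda^f-\lambda^{-1}\mu(f)$ converge uniformly on $X\times Y$ as $\lambda\to0$. This remains true if $X$, $Y$ are nonempty compact convex metrizable subsets of Hausdorff locally convex spaces.*

**COROLLARY 2.4.** *Let $X_0$, $Y_0$ be nonempty compact metric spaces and let $c$ be a continuous function on $X_0^2\times Y_0^2$. Let $u_\lambda(x,y)$ be the value of the discounted game with cost $c$ in which the players independently choose Borel probability measures on the sequences starting at $x$ and at $y$. Then there is a constant $\mu$ such that $u_\lambda-\lambda^{-1}\mu$ converges uniformly as $\lambda\to0$.*

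## 3. Definitions and notations

In Sections 4, 5 and 7, the sets $X$, $Y$ may be as in the last sentence of Theorem 2.3, with fixed compatible metrics. In Section 6 they are finite-dimensional.

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the operator norm of a matrix, or the supremum norm of a function. We denote by $\omega$ a modulus of continuity of $f$ for the maximum metric on $X^2\times Y^2$.

A *subgroup* of $\mathfrak M$ is a subset that is a group under $*$. Its identity $e$ depends on the subgroup. Powers and inverses of elements of $\mathfrak M$ always refer to $*$.

Replacing $f$ by $f-\mu(f)$ subtracts $n\mu(f)$ from $V_n^f$ and $\lambda^{-1}\mu(f)$ from $v_\lambda^f$. We may therefore assume $\mu(f)=0$ when convenient.

## 4. Preliminary results

We use the following form of the minimax theorem [14].

**PROPOSITION 4.1.** *Let $M$, $N$ be nonempty convex subsets of Hausdorff topological vector spaces, at least one of them compact. Let $\phi:M\times N\to\mathbb R$ be continuous, convex on $M$ and concave on $N$. Then $\inf_M\sup_N\phi=\sup_N\inf_M\phi$. If both sets are compact, $\phi$ has a saddle point.*

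In particular, the games (1.1)–(1.3) have saddle points. For (1.3) we use the product topology.

**PROPOSITION 4.2.** *The product $*$ is an associative operation on $\mathfrak M$, $V_n^f=f^n$, and*
$$\rho(f*g,f'*g')\le\rho(f,f')+\rho(g,g').\tag{4.1}$$

*Proof.* Let $[f_1,\dots,f_n]$ be the value of the game (1.1) with successive costs $f_1,\dots,f_n$ and total cost $S$. It is continuous. Its min-max form shows that it is convex in $(x_0,x_n)$, and its max-min form that it is concave in $(y_0,y_n)$.

Fix $0<j<n$ and let $\mathbf x,\mathbf y$ denote the intermediate states at times other than $j$. Then
$$[f_1,\dots,f_j]*[f_{j+1},\dots,f_n]=\min_{x_j}\max_{y_j}\min_{\mathbf x}\max_{\mathbf y}S.$$
The function $\max_{\mathbf y}S$ is convex in $\mathbf x$ and concave in $y_j$. Exchanging the two middle operations gives $[f_1,\dots,f_n]$. This proves the first two assertions, and (4.1) follows from (1.2). ∎

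**PROPOSITION 4.3.** *Let $\mu(f)=0$. If $x_n=x_0$ and $y_n=y_0$, then*
$$\sum_{i=0}^{n-1}f(x_f,x_f,y_i,y_{i+1})\le0\le\sum_{i=0}^{n-1}f(x_i,x_{i+1},y_f,y_f).\tag{4.2}$$
*The set $\{f^n:n\ge1\}$ is relatively compact in $\mathfrak M$.*

*Proof.* We argue as in [17, Proposition 5.1]. By concavity the left sum is at most $nf(x_f,x_f,\bar y,\bar y)\le0$, where $\bar y$ is the mean of $y_0,\dots,y_{n-1}$. The other inequality is symmetric. Hence $f^n(x_f,x_f,y_f,y_f)=0$.

The endpoints enter only the first and last summands of (1.1). So $f^n$ has modulus of continuity $2\omega$, and $\|f^n\|\le4\|f\|$. The Arzelà–Ascoli theorem applies. ∎

## 5. The existence of a limit group

Let $\mu(f)=0$, and let $G_f$ be the set of cluster points of the sequence $\{f^n\}$. The next result is the standard description of a compact semigroup with one generator [12]; we include the proof.

**PROPOSITION 5.1.** *The set $G_f$ is a compact abelian subgroup of $\mathfrak M$, and $\rho$ is invariant on it. If $e$ is its identity and $\gamma=e*f=f*e$, then the positive powers of $\gamma$ are dense in $G_f$ and*
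$$\rho(f^n,\gamma^n)\to0.\tag{5.1}$$

*Proof.* The set $G_f$ is nonempty and compact. By (4.1) it is a commutative semigroup, and its elements commute with $f$. It is stable under multiplication by $f$.

Given $g,h\in G_f$, choose $f^{n_k}\to g$ and $f^{l_k}\to h$ with $n_k\to\infty$ and $l_k-n_k\to\infty$. A cluster point $u$ of $f^{l_k-n_k}$ lies in $G_f$ and satisfies $g*u=h$. Thus $G_f$ is a group. Inversion has a closed graph and is therefore continuous. By (4.1), multiplication by $g$ and by $g^{-1}$ is nonexpansive, so $\rho$ is invariant.

Finally, $\gamma^n=e*f^n$, and $\rho(f^n,e*f^n)\le2\operatorname{dist}(f^n,G_f)\to0$. This gives (5.1) and the density. ∎

Recall that $f$ has the *turnpike property* [17] if, for a unique $z^*\in X\times Y$ and each $\epsilon>0$, all sufficiently accurate approximate saddle points of (1.1) stay within $\epsilon$ of $z^*$, except for a bounded number of steps at the two ends.

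**PROPOSITION 5.2.** *If $f$ has the turnpike property, then $G_f=\{e\}$.*

*Proof.* Write elements of $\mathfrak M$ as functions of two points $z,z'\in X\times Y$. By (4.2), the constant sequences at $(x_f,y_f)$ form a saddle point. Hence $z^*=(x_f,y_f)$, and $g(z^*,z^*)=0$ for $g\in G_f$.

Restrictions of a saddle point to subintervals are saddle points. Therefore $f^{n+l}(z,z')=f^n(z,z_n)+f^l(z_n,z')$, where $z_n$ is the state at time $n$ of a saddle point of length $n+l$. As $n,l\to\infty$ we have $z_n\to z^*$, so
$$(g*h)(z,z')=g(z,z^*)+h(z^*,z'),\qquad g,h\in G_f.$$
Applying this twice to $g=e*g*e$ gives $g(z,z')=e(z,z^*)+e(z^*,z')$, which does not depend on $g$. ∎

## 6. Preliminary lemmas for Theorems 2.1 and 2.2

After passing to the affine hull of $Y$ and translating, we assume that $Y$ contains the ball of radius $r\in(0,1]$ about the origin. Its support function then satisfies $\sigma_Y(q)\ge r\|q\|$.

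Put $W=X\times\mathbb R^{m_2}$. For $g\in\mathfrak M$ and $w_i=(x_i,q_i)\in W$, define
$$\hat g(w_1,w_2)=\max_{y_1,y_2\in Y}\,[g(x_1,x_2,y_1,y_2)+\langle q_1,y_1\rangle-\langle q_2,y_2\rangle].\tag{6.1}$$
This is Rockafellar's correspondence between saddle functions and convex bifunctions [13, Sections 33, 34, 38]. It turns the game into a convex problem for one player.

**LEMMA 6.1.** *The function $\hat g$ is continuous and convex, and it determines $g$. Moreover, $|\hat g-\hat h|\le\rho(g,h)$ and*
$$\hat g(w_1,w_2)\ge r(\|q_1\|+\|q_2\|)-\|g\|,\tag{6.2}$$
$$\widehat{g*h}(w_1,w_2)=\min_{w\in W}\,[\hat g(w_1,w)+\hat h(w,w_2)].\tag{6.3}$$

*Proof.* The Fenchel–Moreau theorem in the variables $(y_1,y_2)$ recovers $g$ from $\hat g$. The other assertions, except (6.3), are immediate from (6.1).

For $w=(x,q)$, the bracket in (6.3) is the maximum over $(y_1,y,y',y_2)\in Y^4$ of
$$g(x_1,x,y_1,y)+h(x,x_2,y',y_2)+\langle q_1,y_1\rangle+\langle q,y'-y\rangle-\langle q_2,y_2\rangle.$$
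By Proposition 4.1, its infimum over $q$ is the same maximum restricted to $y'=y$. Now minimize over $x$ and exchange the minimum with the maximum. The result is $\widehat{g*h}(w_1,w_2)$. The minimum in (6.3) is attained by (6.2). ∎

In Lemmas 6.2–6.4, $G$ is any compact subgroup of $\mathfrak M$, with identity $e$. Inversion on $G$ is continuous, since its graph is closed. Put $E=\hat e$. By (6.3), $E$ satisfies the triangle inequality, so $E(w,w)\ge0$. By Lemma 6.1, the set
$$K=\{w\in W:E(w,w)=0\}$$
is compact and convex. It is the Aubry set of $E$, and the next lemma is a standard argument of weak KAM theory (see [5, 18]).

**LEMMA 6.2.** *For all $w_1,w_2\in W$ there is $w\in K$ with $E(w_1,w_2)=E(w_1,w)+E(w,w_2)$.*

*Proof.* Put $u_0=w_1$ and use (6.3) to choose successively $u_{i+1}$ with
$$E(u_i,w_2)=E(u_i,u_{i+1})+E(u_{i+1},w_2).$$
Summation and the triangle inequality give $E(u_i,u_j)=E(u_i,w_2)-E(u_j,w_2)$ for $i<j$. The case $i=0$ and (6.2) show that $\{u_j\}$ is bounded. Any cluster point $w$ has the required properties. ∎

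For $g\in G$, define
$$R_g=\{(w,w')\in W\times W:\hat g(w,w')+\widehat{g^{-1}}(w',w)=0\}.\tag{6.4}$$
The sum in (6.4) is convex, and by (6.3) it is at least $E(w,w)$ and at least $E(w',w')$. This and (6.3) give the following properties.

(a) $R_g$ is a compact convex subset of $K\times K$, and $R_{g^{-1}}$ is its transpose.

(b) For each $w\in K$ there is $w'$ with $(w,w')\in R_g$.

(c) If $(w,w')\in R_g$ and $(w',w'')\in R_h$, then $(w,w'')\in R_{g*h}$.

For (b), take a minimizer in (6.3) for $\widehat{g*g^{-1}}(w,w)$. For (c), add the two defining equalities and apply (6.3) to $g*h$ and $h^{-1}*g^{-1}$. In particular, $R_e$ is an equivalence relation on $K$.

**LEMMA 6.3.** *There is a linear subspace $N\subset\mathbb R^{m_1+m_2}$ such that*
$$R_e=\{(w,w')\in K\times K:w'-w\in N\}.$$

*Proof.* Let $N$ be the span of $\{u'-u:(u,u')\in R_e\}$. This set of differences is convex and symmetric. So if $w,w'\in K$ and $w'-w\in N$, then $w'-w=c(u'-u)$ for some $c\ge0$ and $(u,u')\in R_e$.

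For an integer $n\ge1$, put
$$\epsilon=\frac c{n+c},\qquad w_j=w+\frac jn(w'-w),\qquad p_j=(1-\epsilon)w_j+\epsilon u,\qquad 0\le j\le n.$$
Then $p_{j+1}-p_j=\epsilon(u'-u)$, and therefore
$$(p_j,p_{j+1})=(1-\epsilon)(w_j,w_j)+\epsilon(u,u')\in R_e.$$
By transitivity $(p_0,p_n)\in R_e$. Letting $n\to\infty$ gives $(w,w')\in R_e$. The opposite inclusion holds by the definition of $N$. ∎

Write $[w]$ for the class of $w$ modulo $N$, and let $C=\{[w]:w\in K\}$. This is a nonempty compact convex set of dimension at most $m_1+m_2$. We let $G$ act on it, much as a tropical matrix group acts on its critical classes [7].

**LEMMA 6.4.** *The group $G$ is isomorphic, as a topological group, to a closed subgroup of $O(\dim C)$.*

*Proof.* For $(w,w')\in R_g$ put $T_g[w]=[w']$. By (a)–(c) and Lemma 6.3, this defines a map $T_g:C\to C$, with $T_e$ the identity and $T_{g*h}=T_h\circ T_g$. The graph of $T_g$ is convex, so $T_g$ is an affine bijection. The set $\{(g,w,w'):(w,w')\in R_g\}$ is compact. Hence $(g,[w])\mapsto T_g[w]$ has a closed graph and is continuous.

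Every affine bijection of $C$ preserves the normalized Lebesgue measure on $C$. It therefore preserves the barycenter and the covariance form of this measure. In affine coordinates in which these are $0$ and the identity matrix, $g\mapsto T_g^{-1}$ is a continuous homomorphism into $O(\dim C)$. Since $G$ is compact, it remains to prove injectivity.

Suppose that $T_g$ is the identity, and let $w\in K$. By (b) and (c), $(w,w)\in R_g$. Put $a=\hat g(w,w)=-\widehat{g^{-1}}(w,w)$. By (6.3),
$$\widehat{g^n}(w,w)\le na,\qquad \widehat{g^{-n}}(w,w)\le-na,\qquad n\ge1.$$
The left sides are bounded below, because $G$ is compact. Hence $a=0$.

Given $w_1,w_2$, choose $w\in K$ as in Lemma 6.2. Since $g=e*g*e$,
$$\hat g(w_1,w_2)\le E(w_1,w)+\hat g(w,w)+E(w,w_2)=E(w_1,w_2).$$
In the same way $\widehat{g^{-1}}\le E$. By (6.3), the latter inequality gives $E=\widehat{g*g^{-1}}\le\widehat{g*e}=\hat g$. Thus $\hat g=E$ and $g=e$. ∎

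**LEMMA 6.5.** *Let $\mu(f)=0$ and $G=G_f$. If $f$ is differentiable in $y$, then $\dim C\le2m_1$.*

*Proof.* Let $h=\gamma^{-1}$, so that $f*h=e$. Put
$$R=\{(w,w'):\hat f(w,w')+\hat h(w',w)=0\}.$$
The sum is convex, and its minimum over $w'$ is $E(w,w)$. So $R$ is convex and its first projection is $K$. Consequently $(w,w')\mapsto[w]$ is an affine map of $R$ onto $C$. It suffices to show that this map depends only on the two $X$-components of $(w,w')$.

Let $(w,w'),(u,u')\in R$, where
$$w=(x,q),\qquad w'=(x',q'),\qquad u=(x,p),\qquad u'=(x',p').$$
On the segment joining these pairs, two convex functions have sum zero, so $\hat f$ is affine there. Let $(y,y')$ attain the maximum in (6.1) for $\hat f$ at the midpoint. It then attains the maximum at both ends as well.

Let $(a,a')$ be the gradient of $f(x,x',\cdot,\cdot)$ at $(y,y')$, and let $N_Y$ denote the normal cone to $Y$. The optimality conditions at the two ends are
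$$a+q,\ a+p\in N_Y(y),\qquad a'-q',\ a'-p'\in N_Y(y').$$
By concavity these conditions are also sufficient. Hence $(y,y')$ attains the maximum for the pairs $(w,u')$ and $(u,w')$ too, and
$$\hat f(w,u')+\hat f(u,w')=\hat f(w,w')+\hat f(u,u').$$
It follows that
$$E(w,u)+E(u,w)\le\hat f(w,u')+\hat h(u',u)+\hat f(u,w')+\hat h(w',w)=0.$$
Thus $(w,u)\in R_e$ and $[w]=[u]$. ∎

In the last two lemmas, assume that $X$ also contains the ball of radius $r$ about the origin. Put $m=m_1+m_2$ and $W_r=\{w\in\mathbb R^m:\|w\|\le r\}\subset W$.

**LEMMA 6.6.** *There are Lipschitz functions $g_Q\in\mathfrak M$, $Q\in O(m)$, such that*
$$g_Q*g_P=g_{PQ},\qquad \rho(g_Q,g_P)=r^2\|Q-P\|.$$

*Proof.* Write $u=(\xi,\eta)$ and $u'=(\xi',\eta')$, and define
$$g_Q(x_1,x_2,y_1,y_2)=\min_{u,u'\in W_r}\big[\|x_1-\xi\|-\langle\eta,y_1\rangle+r\|u'-Qu\|+\|\xi'-x_2\|+\langle\eta',y_2\rangle\big].$$
The bracket is jointly convex in $(x_1,x_2,u,u')$ and affine in $(y_1,y_2)$. So $g_Q\in\mathfrak M$, and $g_Q$ is Lipschitz.

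Put $\Delta((x,q),(x',q'))=\|x-x'\|+\sigma_Y(q-q')$. Then $\Delta(w,w)=0$ and $\Delta(w,w')\ge r\|w-w'\|$. By Proposition 4.1,
$$\hat g_Q(w_1,w_2)=\min_{u,u'\in W_r}\big[\Delta(w_1,u)+r\|u'-Qu\|+\Delta(u',w_2)\big].\tag{6.5}$$
For $u,u',v,v'\in W_r$ and $w\in W$,
$$r\|u'-Qu\|+\Delta(u',w)+\Delta(w,v)+r\|v'-Pv\|\ge r\|v'-PQu\|,$$
with equality when $u'=w=v=Qu$. Together with (6.3) and (6.5), this gives $g_Q*g_P=g_{PQ}$.

The definition gives $\rho(g_Q,g_P)\le r^2\|Q-P\|$. Conversely, for $w\in W_r$, formula (6.5) gives $\hat g_Q(w,Qw)=0$ and $\hat g_P(w,Qw)\ge r\|Qw-Pw\|$. The reverse inequality now follows from Lemma 6.1. ∎

**LEMMA 6.7.** *Let $k=\min\{m_1,m_2\}\ge1$ and $\theta_1,\dots,\theta_k\in(0,\pi)$. Using superscripts for coordinates, put*
$$f=\sum_{j=1}^k\frac{x_1^jy_2^j+x_2^jy_1^j-(x_1^jy_1^j+x_2^jy_2^j)\cos\theta_j}{\sin\theta_j}.\tag{6.6}$$
*Let $Q\in O(2k)$ be the direct sum of the plane rotations through the angles $\theta_j$. Then $\mu(f)=0$, and there is $c>0$ such that $\rho(f^n,f^l)\ge c\|Q^n-Q^l\|$ for all $n,l\ge1$.*

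*Proof.* The origin is a saddle point of $f(x,x,y,y)$, so $\mu(f)=0$. Since $f$ depends only on the first $k$ coordinates, we may replace $X$, $Y$ by their projections and assume $m_1=m_2=k$. Then
$$\hat f(w_1,w_2)=\sigma_Y(q_1-a)+\sigma_Y(b-q_2),$$
where
$$a^j=\frac{x_1^j\cos\theta_j-x_2^j}{\sin\theta_j},\qquad b^j=\frac{x_1^j-x_2^j\cos\theta_j}{\sin\theta_j}.$$

Let $Q$ act by rotating the planes $(x^j,q^j)$. The linear map $(w_1,w_2)\mapsto(q_1-a,b-q_2)$ has kernel $\{w_2=Qw_1\}$. So $\hat f$ vanishes on this kernel, and $\hat f(w_1,w_2)\ge c_0\|w_2-Qw_1\|$ for some $c_0>0$. By (6.3),
$$\widehat{f^l}(w_1,w_2)\ge c_0\|w_2-Q^lw_1\|,\qquad \widehat{f^n}(w,Q^nw)=0\quad(w\in W_r).$$
Comparing the two functions at $(w,Q^nw)$ gives the assertion with $c=c_0r$. ∎

## 7. Preliminary lemmas for Theorem 2.3

Assume $\mu(f)=0$. Write $v_\lambda=v_\lambda^f$ and $M=5\|f\|$, and fix an initial point $(x_0,y_0)$. For a saddle point $\{x_i\},\{y_i\}$ of (1.3), define the continuation values
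$$\phi_s(y)=\max\Big\{\sum_{i\ge s}(1-\lambda)^{i-s}f(x_i,x_{i+1},u_i,u_{i+1}):\{u_i\}\subset Y,\ u_s=y\Big\},$$
$$\psi_t(x)=\min\Big\{\sum_{i\ge t}(1-\lambda)^{i-t}f(u_i,u_{i+1},y_i,y_{i+1}):\{u_i\}\subset X,\ u_t=x\Big\}.$$
Then $\phi_0(y_0)=\psi_0(x_0)=v_\lambda(x_0,y_0)$. For all $x,x'\in X$ and $y,y'\in Y$,
$$\phi_s(y)\ge f(x_s,x_{s+1},y,y')+(1-\lambda)\phi_{s+1}(y'),\tag{7.1}$$
$$\psi_t(x)\le f(x,x',y_t,y_{t+1})+(1-\lambda)\psi_{t+1}(x').\tag{7.2}$$

**LEMMA 7.1.** *The functions $v_\lambda$, $\phi_s$, $\psi_t$ have modulus of continuity $\omega$ and norm at most $M$.*

*Proof.* The argument of each function enters only one summand. So each has modulus $\omega$ and oscillation at most $2\|f\|$.

Closing a path with one extra step and using (4.2), we obtain
$$S_n:=\sum_{i<n}f(x_f,x_f,u_i,u_{i+1})\le\|f\|$$
for every sequence $\{u_i\}\subset Y$. The corresponding discounted sum equals $\lambda\sum_{n\ge1}(1-\lambda)^{n-1}S_n$, so $v_\lambda(x_f,y_f)\le\|f\|$. Symmetrically, $v_\lambda(x_f,y_f)\ge-\|f\|$. Hence $\|v_\lambda\|\le3\|f\|$.

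A tail of a saddle point is a saddle point. Thus $\phi_s(y_s)=\psi_s(x_s)=v_\lambda(x_s,y_s)$, which gives the remaining bounds. ∎

We now compare two discount rates by giving each player a separate clock, in the spirit of Kruzhkov's doubling of variables [9]. Take $x_s,\phi_s$ from the game with rate $\lambda$. Take $y_t,\psi_t$ from the game with another rate $\nu$ and the same initial point. Put
$$a(s,t)=\phi_s(y_t),\qquad b(s,t)=-\psi_t(x_s),\qquad P=a+b.\tag{7.3}$$
Note that $P(0,0)=v_\lambda(x_0,y_0)-v_\nu(x_0,y_0)$.

**LEMMA 7.2.** *For $s,t\ge1$,*
$$P(s,t)-P(s-1,t-1)\le\lambda a(s,t)+\nu b(s,t),\tag{7.4}$$
$$P(s,t)\le P(0,0)+\rho(f^s,f^t)+M(\lambda s+\nu t).\tag{7.5}$$

*Proof.* Put $F=f(x_{s-1},x_s,y_{t-1},y_t)$. By (7.1), and by (7.2) with rate $\nu$,
$$a(s-1,t-1)\ge F+(1-\lambda)a(s,t),\qquad b(s-1,t-1)\ge-F+(1-\nu)b(s,t).$$
Their sum is (7.4).

Next let $\xi=(x_0,x_s,y_0,y_t)$. Sum (7.1) along any path of $s$ steps from $y_0$ to $y_t$, use Lemma 7.1, and maximize over the path. This gives
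$$a(0,0)\ge f^s(\xi)+a(s,t)-M\lambda s.$$
Similarly, sum (7.2) along any path of $t$ steps from $x_0$ to $x_s$, and minimize over the path:
$$b(0,0)\ge-f^t(\xi)+b(s,t)-M\nu t.$$
Adding the two inequalities proves (7.5). ∎

Put $\Omega=(0,\infty)^2$. In the next lemma it is essential that the limit does not depend on the relative speed of $k$ and $l$.

**LEMMA 7.3.** *Let $\mathcal A$, $\mathcal B$ be compact metric spaces, and let $\xi_k:(0,\infty)\to\mathcal A$ and $\eta_l:(0,\infty)\to\mathcal B$ be sequences of Borel maps. After passing to subsequences, for every $F\in C(\mathcal A\times\mathcal B)$ the functions $F(\xi_k(\tau_1),\eta_l(\tau_2))$ have a weak-star limit in $L^\infty(\Omega)$ as $\min\{k,l\}\to\infty$.*

*Proof.* By separability and a diagonal argument, we may assume that $F_1\circ\xi_k$ and $F_2\circ\eta_l$ converge weak-star for all $F_1\in C(\mathcal A)$ and $F_2\in C(\mathcal B)$. The double limit then exists when $F=F_1\otimes F_2$ and the test function is a product of two integrable functions of one variable. Such products span dense subspaces of $C(\mathcal A\times\mathcal B)$ and of $L^1(\Omega)$. The integral against a test function $\chi$ is bounded by $\|F\|\,\|\chi\|_{L^1}$, so the assertion follows by approximation. ∎

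## 8. Proofs of Theorems 2.1, 2.2 and 2.3

*Proof of Theorem 2.1.* Assume $\mu(f)=0$. By Lemma 6.4 there is a continuous injective homomorphism $\iota:G_f\to O(d)$ with $d=\dim C\le m_1+m_2$. Put $Q=\iota(\gamma)$. By Proposition 5.1, $\iota(G_f)=H(Q)$, and $\Phi=\iota^{-1}$ satisfies (2.1).

If $f$ is differentiable in $y$, Lemma 6.5 gives $d\le2m_1$. Exchanging the players and changing the sign of the cost is an isometric isomorphism of the corresponding semigroups. This gives the other bound. ∎

Whenever (2.1) holds with $\mu(f)=0$, the image of $\Phi$ is $G_f$. Thus $d(f)$ is the least $d$ for which $G_f$ embeds in $O(d)$.

*Proof of Theorem 2.2.* Translate $X$ and $Y$ so that both contain a ball about the origin. Lemma 6.4 gives the necessity in (1). By Lemma 6.6, the map $Q\mapsto g_{Q^{-1}}$ embeds $O(m)$ in $\mathfrak M$, which gives the sufficiency.

For (2), take $f=g_Q$. Then $V_n^f=g_{Q^n}$. This sequence is bounded, so $\mu(f)=0$ by Proposition 4.3. The stated equality holds with $c=r^2$, and $G_f$ is isomorphic to $H(Q)$.

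Let $k=\lfloor m/2\rfloor$ and choose angles such that $\pi,\theta_1,\dots,\theta_k$ are rationally independent. Let $Q$ be the direct sum of the corresponding rotations, with an additional block $-1$ if $m$ is odd. Then $H(Q)$ is $\mathbb T^k$ for even $m$, and $\mathbb T^k\times\mathbb Z_2$ for odd $m$. A closed abelian subgroup of $O(d)$ has dimension at most $d/2$. In the case of equality it contains a maximal torus, which is its own centralizer, so the subgroup is connected. Hence $d(f)=m$.

For (3), let $k=\min\{m_1,m_2\}$ and take (6.6), again with $\pi,\theta_1,\dots,\theta_k$ rationally independent. By Proposition 5.1 and Lemma 6.7,
$$\rho(\gamma^n,\gamma^l)=\lim_{j\to\infty}\rho(f^{n+j},f^{l+j})\ge c\|Q^n-Q^l\|.$$
So $\gamma^n\mapsto Q^n$ extends to a continuous homomorphism of the compact Lie group $G_f$ onto $\mathbb T^k$. Therefore $\dim G_f\ge k$ and $d(f)\ge2k$. Theorem 2.1(2) gives equality. ∎

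*Remark 8.1.* Convexity cannot be omitted from Theorem 2.1. Let $Y$ be a point and $X=[0,1]$. By the Hahn–Mazurkiewicz theorem there is a continuous map $h$ of $X$ onto $\mathbb T^{\mathbb N}$. Let $\alpha$ generate a dense subgroup of this torus, and let $\delta$ be an invariant metric on it. The cost $\delta(\alpha h(x_1),h(x_2))$ has $n$-step value $\delta(\alpha^nh(x_1),h(x_2))$. The cluster points of these values form an infinite-dimensional torus.

*Proof of Theorem 2.3.* Assume $\mu(f)=0$. By Lemma 7.1 it suffices to prove convergence at each point $(x_0,y_0)$. Let $\lambda_k\to0$ and $\nu_l\to0$, with
$$v_{\lambda_k}(x_0,y_0)\to\alpha,\qquad v_{\nu_l}(x_0,y_0)\to\alpha'.$$
We show that $\alpha\ge\alpha'$. By symmetry this implies $\alpha=\alpha'$.

Let $x_s^k,\phi_s^k$ correspond to $\lambda_k$, and let $y_t^l,\psi_t^l$ correspond to $\nu_l$. Define $a_{kl}$, $b_{kl}$ by (7.3). Fix $\epsilon>0$. Choose a continuous function $\kappa\ge0$ on $G_f$ that has integral $1$ for the Haar probability measure and vanishes where $\rho(g,e)\ge\epsilon$. This weight selects the times at which the two clocks are almost in phase.

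For $(\tau_1,\tau_2)\in\Omega$, put $s=\lceil\tau_1/\lambda_k\rceil$ and $t=\lceil\tau_2/\nu_l\rceil$. Define functions on $\Omega$ by
$$\kappa_{kl}=\kappa(\gamma^{s-t}),\qquad A_{kl}=\kappa_{kl}\,a_{kl}(s,t),\qquad B_{kl}=\kappa_{kl}\,b_{kl}(s,t),\qquad U_{kl}=A_{kl}+B_{kl}.$$
Each of these is a fixed continuous function of
$$\xi_k(\tau_1)=(x_s^k,\phi_s^k,\gamma^s)\qquad\text{and}\qquad\eta_l(\tau_2)=(y_t^l,\psi_t^l,\gamma^t).$$
By Lemma 7.1 and the Arzelà–Ascoli theorem, $\xi_k$ and $\eta_l$ take values in fixed compact metric spaces. By Lemma 7.3, we may assume that
$$A_{kl}\to A,\qquad B_{kl}\to B,\qquad U_{kl}\to U=A+B$$
weak-star as $\min\{k,l\}\to\infty$.

Since $\gamma$ generates a dense subgroup of $G_f$, the averages $n^{-1}\sum_{s=1}^n\kappa(\gamma^s*g)$ tend to $1$ uniformly in $g\in G_f$. This is Weyl's equidistribution theorem. Hence the integral of $\kappa_{kl}$ over any bounded rectangle tends to its area, and $\kappa_{kl}\to1$ weak-star.

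We first show that $U\ge0$. The weight $\kappa(\gamma^{s-t})$ does not change when both $s$ and $t$ decrease by one. So for $\tau_1>\lambda_k$ and $\tau_2>\nu_l$, inequality (7.4) gives
$$U_{kl}(\tau_1,\tau_2)-U_{kl}(\tau_1-\lambda_k,\tau_2-\nu_l)\le\lambda_kA_{kl}(\tau_1,\tau_2)+\nu_lB_{kl}(\tau_1,\tau_2).$$
Let $\chi\in C_c^\infty(\Omega)$ be nonnegative. For large $k,l$ we obtain
$$\int_\Omega U_{kl}\,\big[\chi(\tau_1,\tau_2)-\chi(\tau_1+\lambda_k,\tau_2+\nu_l)\big]\le\int_\Omega(\lambda_kA_{kl}+\nu_lB_{kl})\,\chi.\tag{8.1}$$

Divide (8.1) by $\lambda_k$ and let $k,l\to\infty$ in such a way that $\nu_l/\lambda_k\to0$. This gives $\partial_1U\le A$ in the sense of distributions. Dividing instead by $\nu_l$, with $\lambda_k/\nu_l\to0$, gives $\partial_2U\le B$. The limits $U,A,B$ are the same in both cases. Therefore
$$(\partial_1+\partial_2)U\le U.\tag{8.2}$$

Mollify $U$ by averaging its translates by small vectors in $\Omega$. The resulting function $\tilde U$ is smooth and bounded on $\Omega$, and it satisfies (8.2). Hence $\exp(-\tau)\,\tilde U(\tau_1+\tau,\tau_2+\tau)$ is nonincreasing in $\tau\ge0$ and tends to zero. Thus $\tilde U\ge0$, and so $U\ge0$ almost everywhere.

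We now bound $U$ from above. On a compact subset of $\Omega$, both $s$ and $t$ tend to infinity uniformly. Where $\kappa_{kl}>0$, we have $\rho(\gamma^s,\gamma^t)=\rho(\gamma^{s-t},e)<\epsilon$. By (5.1) and (7.5),
$$U_{kl}\le\kappa_{kl}\big[\alpha-\alpha'+\epsilon+M(\tau_1+\tau_2)+o(1)\big]$$
uniformly on such a subset. Passing to the limit gives
$$0\le U\le\alpha-\alpha'+\epsilon+M(\tau_1+\tau_2)\qquad\text{almost everywhere in }\Omega.$$
Letting $(\tau_1,\tau_2)\to(0,0)$, and then $\epsilon\to0$, we conclude that $\alpha\ge\alpha'$. ∎

*Proof of Corollary 2.4.* Let $X$, $Y$ be the sets of Borel probability measures on $X_0$, $Y_0$, with the weak-star topology. Write $\Gamma(\alpha_1,\alpha_2)$ for the set of couplings of two measures, and put
$$f(\alpha_1,\alpha_2,\beta_1,\beta_2)=\min_{p\in\Gamma(\alpha_1,\alpha_2)}\ \max_{p'\in\Gamma(\beta_1,\beta_2)}\ \iint c\,dp\,dp'.$$
The minimum and maximum commute, and convex combinations of couplings are couplings of the convex combinations. So $f$ is convex-concave. By the gluing lemma [16, Lemma 7.6], $\Gamma(\alpha_1,\alpha_2)$ depends continuously on its arguments in the Hausdorff metric induced by the Wasserstein distance. Thus $f$ is continuous and belongs to $\mathfrak M$.

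The expected cost of two mixed strategies depends only on their two-step marginals $p_i\in\Gamma(\alpha_i,\alpha_{i+1})$ and $p_i'\in\Gamma(\beta_i,\beta_{i+1})$. Every such consistent sequence of marginals is realized by a Markov chain.

For fixed $\{\alpha_i\}$, Proposition 4.1 lets us exchange the minimum over $\{p_i\}$ with the maximum over $\{\beta_i,p_i'\}$. For fixed $\{\alpha_i\}$ and $\{\beta_i\}$, the choices of couplings at different times are independent. It follows that $u_\lambda(x,y)=v_\lambda^f(\delta_x,\delta_y)$, where $\delta_x,\delta_y$ are Dirac measures. Theorem 2.3 now gives the assertion with $\mu=\mu(f)$. ∎
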